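# Identifiability of Partially Observed Linear Non-Gaussian Acyclic Models: A Short Proof with Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Theorem 4 of Jin et al. (2024) concerns the partially observed linear non-Gaussian acyclic model (PO-LiNGAM). It states that the atomic units, their sizes and the causal structure among them are identifiable, and that the whole graph is identifiable when no atomic unit contains an edge. We give a short proof of this identifiability result. A set of variables is represented by the subspace it spans in the coordinates of the noises. A unit is recovered by restricting two groups of its pure children to the coordinates they share, and one faithfulness argument shows that this operation never creates a spurious set. Overlapping units, nested units and multiple roots need no separate treatment. The second of the two original identifiability conditions is not needed.

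## Contents

- A. Related work
- B. Model and identifiability result
- C. Details of the identification procedure
- D. Illustration of the procedure
- E. Proofs

## A. Related work

Identifiability proofs for linear models with latent variables can be grouped by the information they take from the distribution.

1.) **(Linear setting) Covariance ranks.** Sullivant et al. (2010) describe generic covariance ranks by trek separation. Huang et al. (2022) and Dong et al. (2023) use these ranks to locate latent sets with enough pure children. From this setting we borrow the standard device of bounding a generic rank by giving selected edges weight 1 and others weight 0.

2.) **(Linear non-Gaussian setting) Independence tests.** Xie et al. (2020; 2023) combine the generalized independent noise (GIN) condition with two groups of pure children per latent set. Dai et al. (2022) relate such tests to submatrices of the mixing matrix whose columns form an ancestral set. Both ideas are used below. Jin et al. (2024) allow latent variables anywhere in the graph. Their proof imports the graphical criterion for GIN and builds on it three theorems, two propositions, two remarks, two corollaries and a check for multiple roots. Li & Liu (2025) give a polynomial-time method under a pure-children assumption.

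3.) **(Linear non-Gaussian setting) The mixing matrix.** Uniqueness of the mixing matrix is classical (Kagan et al., 1973; Eriksson & Koivunen, 2004), and Hoyer et al. (2008) apply it to latent confounding. Salehkaleybar et al. (2020) read ancestry from its zero pattern. Adams et al. (2021) give conditions under which it determines the entire graph, and Dai et al. (2026) characterize distributional equivalence of arbitrary latent-variable graphs.

Our proof belongs to the third group. Its new step is the common-part operation of Section C.2. Once this operation has recovered a latent set, that set can be handled as if it were measured, so no measured surrogates are needed. Beyond linear algebra and calculus, the only result used without proof is Marcinkiewicz's theorem on characteristic functions.

## B. Model and identifiability result

### B.1 Definitions

Let $\mathcal G$ be a directed acyclic graph on a finite set $\mathbf V$ of variables, of which a subset $\mathbf X$ is measured. The number of latent variables is unknown. Each variable satisfies
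$$v=\sum_{p\in \mathrm{Pa}(v)}\lambda_{vp}\,p+\varepsilon_v,\qquad \lambda_{vp}\ne0 .$$
The noises are independent, centered and non-Gaussian, with positive finite variances.

As in Jin et al., we assume **rank faithfulness**: for $A,B\subseteq\mathbf V$, no other choice of edge coefficients and noise variances on $\mathcal G$ gives $\mathrm{Cov}(A,B)$ a larger rank. The competing coefficients may include zeros, since a nonzero minor stays nonzero under small perturbations.

For a set $C$, let $\mathrm{Pa}(C)$ consist of the parents of its members that lie outside $C$. Let $\mathrm{An}(C)$ consist of $C$ and all its ancestors. Call $S$ *ancestral* if $\mathrm{An}(S)=S$.

**Definition 1 (Pure child).** A nonempty set $W$ is a *pure child* of $U$ if $\mathrm{Pa}(W)=U$ and $W\cap\mathrm{An}(U)=\emptyset$.

Say that $U$ *matches into* $A$ if the members of $U$ can be assigned distinct children in $A$. When all edges from $U$ to $A$ are present, this is simply the count $|A|\ge|U|$.

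**Definition 2 (Atomic unit).** The *units* form the smallest family of nonempty sets with the following properties.

a.) Every measured singleton is a unit.

b.) A set $U$ is a unit if it matches into each of two disjoint sets $A$ and $B$, both of which are unions of units that are pure children of $U$.

A unit is *atomic* if it is not a disjoint union of smaller units. Atomic units may overlap, be nested, or contain edges.

**Definition 3 (Causal structure).** A set $P\subseteq Z$ *separates* $Z$ from $W$ if every directed path from $\mathrm{An}(Z)$ to $W$ meets $P$. Paths of length zero are included. The *causal structure* among a family of sets consists of this relation on their unions, together with the relation $U\cap \mathrm{An}(W)\neq\emptyset$.

This is the trek separation by $(\emptyset,P)$ through which Jin et al. characterize parent units (their Appendices F.2 and F.3). In particular, suppose $Z$ contains $\mathrm{Pa}(W)$ and $\mathrm{An}(Z)$ misses $W$. Then $P$ separates $Z$ from $W$ exactly when $P\supseteq\mathrm{Pa}(W)$.

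Jin et al. treat the parents of an atomic unit as a collection of whole atomic units (their Appendices D and F.2). We use a weaker form of this convention, and only in part (ii) of the theorem.

**Whole-unit convention.** For each atomic unit $W$, the set $W\cup\mathrm{Pa}(W)$ is a union of atomic units.

### B.2 Main theorem

**Theorem 1.** *Suppose every latent variable lies in an atomic unit. From the law of $\mathbf X$, the procedure of Section C recovers a family $\mathcal K$ of sets of variables, each represented by a subspace. This family contains all unions of atomic units. Moreover:*

*(i) The procedure determines the sizes and overlaps of the members of $\mathcal K$, the measured variables they contain, and the causal structure among them.*

*(ii) With the whole-unit convention, it determines which members are the atomic units.*

*(iii) If no atomic unit contains an edge, it determines $\mathcal G$ up to the names of the latent variables. It suffices that the units containing no edge cover $\mathbf V$.*

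Parts (i) and (ii) give the first assertion of Theorem 4 of Jin et al., and part (iii) gives the second. The hypothesis is their condition (a). Their condition (b), which forbids influence between the non-shared parts of overlapping units, is dropped. Their Corollary 3 also follows: if every latent variable has two singleton pure children, induction from the leaves shows that every singleton is a unit, so (iii) applies.

Two points of scope should be stated.

- Jin et al. phrase their theorem as a guarantee for their GIN search. We prove the identifiability assertions with a different population-level procedure. We do not verify their search routines or claim statistical or computational efficiency.
- Definitions 1–3 formalize these notions as they are used in their appendix, which is the text this note works from. The arguments for (i) and (iii) apply unchanged to any narrower notion of unit.

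### B.3 When the whole-unit convention is violated

Parts (i) and (iii) remain valid, but no method can achieve (ii) in general.

Take latent variables $L_1,L_2,L_3$ whose only mutual edge is $L_1\to L_2$, and give them six common measured children. Add $X_1,X_2,X_3$ with parents $L_1,L_2$, and add $X_4$ with the single parent $L_2$. The convention fails at $X_4$, and the only latent atomic unit is $\{L_1,L_2,L_3\}$.

Now rewrite the equations with $L_2+\alpha L_1$ in place of $L_2$. The measured variables do not change, but $X_4$ acquires the parent $L_1$, so $\{L_1,L_2\}$ becomes a second latent atomic unit. For generic parameters and $\alpha$, both models are rank-faithful and satisfy conditions (a) and (b).

## C. Details of the identification procedure

Put $\Lambda=(\lambda_{vp})$ and $T=(I-\Lambda)^{-1}$, so that $\mathbf V=T\varepsilon$. With $e_v$ denoting the coordinate vectors, the rows $t_v$ of $T$ satisfy
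$$t_v=e_v+\sum_{p\in\mathrm{Pa}(v)}\lambda_{vp}t_p. \tag{1}$$

We use the following notation.

| Notation | Meaning |
|---|---|
| $\langle C\rangle$ | the span of the rows $t_v$, $v\in C$ |
| $\mathbb R^S$ | the span of the vectors $e_v$, $v\in S$ |
| $\pi_S$ | the coordinate projection onto $\mathbb R^S$ |
| $\operatorname{supp}E$ | the coordinates that do not vanish identically on the subspace $E$ |
| $\partial_SA$ | the vertices $c\in S$ with a directed path to $A$ that meets $S$ only in $c$ |

### C.1 Phase I: Find the noise coordinates

Write the law of $\mathbf X$ as that of $M\eta$. Here $\eta$ has independent, nonconstant, non-Gaussian entries, and the columns of $M$ are nonzero and pairwise non-proportional. Call such a representation *reduced*.

**Proposition 1 (Classical; Kagan et al., 1973).** *The matrices of two reduced representations of the same law agree up to permutation and scaling of columns.*

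### C.2 Phase II: Generate the subspaces

For subspaces $E$ and $F$, let $S=\operatorname{supp}E\cap\operatorname{supp}F$. If $\pi_SE=\pi_SF$, call this space their **common part** and write it $E\star F$. Otherwise $E\star F$ is undefined.

Start with the zero space and the lines spanned by the individual rows of $M$. Close this family under sum, intersection and common part.

The next results show that every space produced has the form $\langle C\rangle$, and that every unit is reached. We let $\mathcal K$ be the family of these sets $C$.

**Lemma 1.** *Let $S$ be ancestral and contain $\mathrm{An}(A)\cap\mathrm{An}(B)$. Then:*

*(i) $\pi_S\langle A\rangle\subseteq\langle\partial_SA\rangle$.*

*(ii) If $\pi_S\langle A\rangle\subseteq\pi_S\langle B\rangle$, then $\langle\partial_SA\rangle\subseteq\pi_S\langle B\rangle$.*

**Corollary 1.**

*(i) A set $P\subseteq Z$ separates $Z$ from $W$ if and only if $\pi_{\mathrm{An}(Z)}\langle W\rangle\subseteq\langle P\rangle$.*

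*(ii) $\operatorname{supp}\langle C\rangle=\mathrm{An}(C)$.*

*(iii) Whenever $\langle A\rangle\star\langle B\rangle$ is defined, it equals $\langle C\rangle$ for some $C\subseteq\mathbf V$.*

**Lemma 2.** *Let $A$ and $B$ be disjoint nonempty unions of pure children of $U$. Then $\langle A\rangle\star\langle B\rangle=\langle U\rangle$ if and only if $U$ matches into both $A$ and $B$.*

### C.3 Phase III: Read off the structure

1. **Sizes and causal structure.** Read sizes and overlaps from dimensions and intersections. Read the causal structure from Corollary 1(i) and (ii).

2. **Atomic units.** For $U,W\in\mathcal K$, say that $U$ *shields* $W$ if exactly $\dim\langle W\rangle$ coordinates $v\notin\operatorname{supp}\langle U\rangle$ satisfy $e_v\in\langle W\rangle+\langle U\rangle$. Apply Definition 2 within $\mathcal K$. In doing so, treat a unit $W$ as a pure child of the least member that shields it, if there is one, and test matchings by Lemma 2.

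3. **The whole graph, in case (iii).** Call a nonempty member of $\mathcal K$ *irreducible* if it is not a union of smaller members. Start with an empty set $P$ of coordinates. Choose $v\notin P$ and an irreducible $J$ with $e_v\in\langle J\rangle+\mathbb R^P$. Decompose $e_v$ in $\langle J\rangle\oplus\langle P\setminus J\rangle$ to obtain $t_v$ and the coefficients $\lambda_{vp}$. Add $v$ to $P$ and repeat.

## D. Illustration of the procedure

Let $X_0$ be a parent of $L_1,L_2,L_3$, and let $L_1\to L_3$. Let $X_1,\dots,X_4$ be pure children of $\{L_1,L_2\}$, and let $X_5,\dots,X_8$ be pure children of $\{L_2,L_3\}$. This configuration violates condition (b). Jin et al. note in their Appendix B.1 that their algorithm misses the edge $L_1\to L_3$.

Phase II produces
$$\langle X_1,X_2\rangle\star\langle X_3,X_4\rangle=\langle L_1,L_2\rangle,\qquad \langle X_5,X_6\rangle\star\langle X_7,X_8\rangle=\langle L_2,L_3\rangle .$$
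These planes meet in a line, so the two units share one variable.

Step 3 of Phase III can begin with $X_0,L_1,L_2$. It then decomposes $e_{L_3}$ in $\langle L_2,L_3\rangle\oplus\langle X_0,L_1\rangle$, which reveals both $X_0\to L_3$ and $L_1\to L_3$.

## E. Proofs

We first record four elementary facts.

**(F1)** The rows $t_v$ form a basis. Hence $\dim\langle C\rangle=|C|$, and $\langle C\rangle\subseteq\langle C'\rangle$ if and only if $C\subseteq C'$. Unions and intersections of sets correspond to sums and intersections of spaces.

**(F2)** Equation (1) expands $e_v$ in this basis. Hence $e_v\in\langle C\rangle$ if and only if $\{v\}\cup\mathrm{Pa}(v)\subseteq C$.

**(F3)** If $S$ is ancestral, then $\langle S\rangle=\mathbb R^S$, by (F2) and a dimension count.

**(F4)** If $S$ is ancestral, no change of the edge coefficients increases $\dim\pi_S\langle C\rangle$. Indeed, $\mathrm{Cov}(C,S)=T_{C,S}\,\mathrm{Cov}(\varepsilon_S)\,T_{S,S}^{\top}$, and the last two factors are invertible. So this dimension is a covariance rank, and rank faithfulness applies.

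### E.1 Proof of Proposition 1

We include the classical argument. It uses the theorem of Marcinkiewicz (1939) in its usual local form (Kagan et al., 1973): *if a characteristic function is the exponential of a polynomial near the origin, then the law is Gaussian or degenerate.*

Let $m_j$ and $m'_k$ be the columns of the two matrices. Let $\psi_j$ and $\psi'_k$ be the log-characteristic functions of the sources. For $s$ near $0$,
$$\sum_j\psi_j(m_j\cdot s)=\sum_k\psi'_k(m'_k\cdot s).$$

Suppose $m_1$ is proportional to no $m'_k$. For each of the $r$ other columns $m$ in this identity, choose $h$ with $h\cdot m=0$ and $h\cdot m_1=1$. Differentiate once along each such $h$, in the sense of distributions. All terms but the first vanish, leaving $\psi_1^{(r)}=0$ near $0$. Thus $\psi_1$ is a polynomial there, contradicting Marcinkiewicz's theorem.

By symmetry, the two matrices have the same column directions, each occurring once. □

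### E.2 Proof of Lemma 1

(i) For $v\in S$, we have $\pi_St_v=t_v$ by (F3). For $v\notin S$, equation (1) gives $\pi_St_v=\sum_p\lambda_{vp}\pi_St_p$. Substitute repeatedly, starting from $a\in A$ and stopping at vertices of $S$. This expresses $\pi_St_a$ through rows indexed by $\partial_SA$.

(ii) Let $c\in\partial_SA$, and take a path from $c$ to some $a\in A$ that meets $S$ only in $c$. For each vertex after $c$, reset its coefficients to 1 on its predecessor along the path and to 0 on its other parents.

These vertices lie in $\mathrm{An}(A)\setminus S$, hence outside the ancestral set $S\cup\mathrm{An}(B)$. So $t_c$ and the rows of $B$ are unchanged, while the new row of $a$ projects under $\pi_S$ to $t_c$. By (F4) and the hypothesis,
$$\dim\big(\pi_S\langle B\rangle+\mathbb Rt_c\big)\le\dim\pi_S\langle B\cup\{a\}\rangle=\dim\pi_S\langle B\rangle .$$
Therefore $t_c\in\pi_S\langle B\rangle$. □

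### E.3 Proof of Corollary 1

(i) Put $S=\mathrm{An}(Z)$. Considering the last vertex in $S$ of each path shows that $P$ separates $Z$ from $W$ exactly when $\partial_SW\subseteq P$. Apply Lemma 1 with $A=W$ and $B=P$, noting that $\pi_S\langle P\rangle=\langle P\rangle$.

(ii) The support lies in $\mathrm{An}(C)$ by (F3). Conversely, let $u\in\mathrm{An}(C)$, and consider the ancestral sets $Z=\mathrm{An}(u)$ and $P=Z\setminus\{u\}$. A path from $u$ to $C$ avoids $P$ by acyclicity. By (i) and (F3), $\pi_Z\langle C\rangle\not\subseteq\mathbb R^P$, so $u$ lies in the support.

(iii) By (ii), the common support is $S=\mathrm{An}(A)\cap\mathrm{An}(B)$, which is ancestral. The two inclusions of Lemma 1 show that the common part is $\langle\partial_SA\rangle$. □

### E.4 Proof of Lemma 2

Put $S=\mathrm{An}(U)$. Purity gives $\mathrm{An}(A)=A\sqcup S$ and $\mathrm{An}(B)=B\sqcup S$, so the common support is $S$. Restricting (1) to the rows $A$ and columns $S$ gives
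$$(I-\Lambda_{A,A})\,T_{A,S}=\Lambda_{A,U}\,T_{U,S}.$$
The matrix $I-\Lambda_{A,A}$ is invertible by acyclicity. Hence $\pi_S\langle A\rangle$ is a subspace of $\langle U\rangle$ of dimension $\operatorname{rank}\Lambda_{A,U}$.

If this rank is $|U|$, a nonzero term in a nonzero maximal minor gives a matching. Conversely, given a matching, weight 1 on its edges and 0 elsewhere attains rank $|U|$. By (F4), the true rank is then $|U|$ as well. The same argument applies to $B$. □

### E.5 Proof of Theorem 1

**The family $\mathcal K$.** First run Phase II on the true lines $\langle x\rangle$, $x\in\mathbf X$. By (F1) and Corollary 1(iii), every space produced has the form $\langle C\rangle$. The process therefore terminates, and $\mathcal K$ is closed under union and intersection. By Lemma 2 and induction on Definition 2, $\mathcal K$ contains every unit. The units cover $\mathbf V$, so $\mathbf V\in\mathcal K$.

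**The law determines these lines.** We claim that the representation $\mathbf X=T_{\mathbf X,\mathbf V}\,\varepsilon$ is reduced. Otherwise, some $z\ne0$ with at most two nonzero entries is orthogonal to every measured row.

The support of a subspace orthogonal to such a $z$ contains either all or none of the nonzero coordinates of $z$. So if $z$ is orthogonal to $E$ and $F$, and $S$ is their common support, then $\pi_Sz\in\{z,0\}$. It follows that $z\perp\pi_SE$. Orthogonality to $z$ is thus preserved by all three operations of Phase II. This gives $z\perp\langle\mathbf V\rangle=\mathbb R^{\mathbf V}$, a contradiction.

By Proposition 1, Phase I returns $T_{\mathbf X,\mathbf V}D$ for an invertible diagonal $D$, up to the names of the columns. Dividing each variable and its noise by the corresponding entry of $D$ replaces $T$ by $D^{-1}TD$. This changes neither $\mathcal G$ nor the hypotheses. We may therefore assume that the rows of $M$ span the true lines.

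**(i)** Sizes, overlaps and measured members are given by (F1). Separation is given by Corollary 1(i) and (ii). By (F1), (F3) and Corollary 1(ii), $U$ meets $\mathrm{An}(W)$ exactly when $\langle U\rangle\cap\mathbb R^{\operatorname{supp}\langle W\rangle}\ne0$.

**(ii)** By (F2), the coordinates counted in step 2 of Phase III are the $v\in W\setminus\mathrm{An}(U)$ with $\mathrm{Pa}(v)\subseteq W\cup U$. Hence
$$U\text{ shields }W\iff \mathrm{Pa}(W)\subseteq U\ \text{ and }\ W\cap\mathrm{An}(U)=\emptyset .$$

Let $W$ be a unit. It is a union of atomic units, so the convention gives $W\cup\mathrm{Pa}(W)\in\mathcal K$. If any $U\in\mathcal K$ shields $W$, then
$$\mathrm{Pa}(W)=\big(W\cup\mathrm{Pa}(W)\big)\cap U\in\mathcal K,$$
and $\mathrm{Pa}(W)$ is the least member shielding $W$. Thus $W$ is a pure child of $U\in\mathcal K$ exactly when $U$ is the least member shielding it.

Lemma 2 tests the matchings correctly, and all units lie in $\mathcal K$. So step 2 generates exactly the units. Which of them are atomic is decided by (F1).

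**(iii)** The irreducible members cover $\mathbf V$. Each irreducible $J$ is the union of its intersections with the edgeless units, so it equals one of those intersections. Hence $J$ contains no edge.

Suppose that $P$ is ancestral and that the rows $t_p$, $p\in P$, are known. For $v\notin P$ and irreducible $J$, (F2) and (F3) give
$$e_v\in\langle J\rangle+\mathbb R^P\iff\{v\}\cup\mathrm{Pa}(v)\subseteq J\cup P\iff v\in J\ \text{ and }\ \mathrm{Pa}(v)\subseteq P\setminus J .$$
Such a pair exists while $P\ne\mathbf V$: take a causally earliest $v\notin P$ and an irreducible $J$ containing it.

The set $P\setminus J=\{p\in P:t_p\notin\langle J\rangle\}$ is known. By (1), the unique decomposition of $e_v$ in $\langle J\rangle\oplus\langle P\setminus J\rangle$ is
$$e_v=t_v-\sum_{p\in\mathrm{Pa}(v)}\lambda_{vp}t_p .$$
It yields $t_v$ and the parents of $v$, and $P\cup\{v\}$ is again ancestral. Induction recovers every edge. Finally, a measured variable $x$ is the unique vertex whose row is proportional to row $x$ of $M$. □

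## References

J. Adams, N. Hansen, and K. Zhang. Identification of partially observed linear causal models: Graphical conditions for the non-Gaussian and heterogeneous cases. *NeurIPS*, 2021.

H. Dai, P. Spirtes, and K. Zhang. Independence testing-based approach to causal discovery under measurement error and linear non-Gaussian models. *NeurIPS*, 2022.

H. Dai, I. Albrecht, P. Spirtes, and K. Zhang. Distributional equivalence in linear non-Gaussian latent-variable cyclic causal models: Characterization and learning. *ICLR*, 2026. arXiv:2603.04780.

X. Dong et al. A versatile causal discovery framework to allow causally-related hidden variables. arXiv:2312.11001, 2023.

J. Eriksson and V. Koivunen. Identifiability, separability, and uniqueness of linear ICA models. *IEEE Signal Processing Letters*, 11(7), 2004.

P. O. Hoyer, S. Shimizu, A. J. Kerminen, and M. Palviainen. Estimation of causal effects using linear non-Gaussian causal models with hidden variables. *International Journal of Approximate Reasoning*, 49(2), 2008.

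B. Huang, C. J. H. Low, F. Xie, C. Glymour, and K. Zhang. Latent hierarchical causal structure discovery with rank constraints. arXiv:2210.01798, 2022.

S. Jin, F. Xie, G. Chen, B. Huang, Z. Chen, X. Dong, and K. Zhang. Structural estimation of partially observed linear non-Gaussian acyclic model: A practical approach with identifiability. *ICLR*, 2024.

A. M. Kagan, Yu. V. Linnik, and C. R. Rao. *Characterization Problems in Mathematical Statistics*. Wiley, 1973.

X.-C. Li and T. Liu. Efficient and trustworthy causal discovery with latent variables and complex relations. *ICLR*, 2025.

J. Marcinkiewicz. Sur une propriété de la loi de Gauss. *Mathematische Zeitschrift*, 44, 1939.

S. Salehkaleybar, A. Ghassami, N. Kiyavash, and K. Zhang. Learning linear non-Gaussian causal models in the presence of latent variables. *Journal of Machine Learning Research*, 21, 2020.

S. Sullivant, K. Talaska, and J. Draisma. Trek separation for Gaussian graphical models. *Annals of Statistics*, 38(3), 2010.

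F. Xie, R. Cai, B. Huang, C. Glymour, Z. Hao, and K. Zhang. Generalized independent noise condition for estimating latent variable causal graphs. *NeurIPS*, 2020.

F. Xie, B. Huang, Z. Chen, R. Cai, C. Glymour, Z. Geng, and K. Zhang. Generalized independent noise condition for estimating causal structure with latent variables. arXiv:2308.06718, 2023.
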